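\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\MR}{\mathfrak{R}_T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Sharp Regret Threshold for Safe Pricing\\ under Nonconvex Network Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prices are used to keep demand within the limits of infrastructure networks. These limits are often nonconvex, as with AC power flow, but existing guarantees for learning prices safely assume convexity. We study welfare maximization over a known, possibly nonconvex feasible set, where each of $n$ users responds to $k$ prices and only noisy consumption is observed. We assume that utilities are smooth and strongly concave, that one strictly safe price is known, and that the feasible set is the closure of a bounded uniform domain (for example, a connected Lipschitz domain). No parametric model is needed. Let $L$ bound the price sensitivity of demand and let $\Gamma$ bound the norm of an optimal price. We prove that the minimax regret over $T$ rounds changes order when the \emph{reach} of the feasible set crosses $L\Gamma$. Above this threshold it is $\tilde\Theta(\sqrt T)$. Below it, it is $\tilde\Theta(T^{2/3})$ for every such set when $k\le3$. For $k\ge4$ it lies between $T^{2/3}$ and $T^{(k+1)/(k+3)}$ up to logarithms, and some sets attain the larger rate when $n\ge3$. One algorithm gives all of the upper bounds and, with high probability, keeps the mean consumption feasible in every round. It is not computationally efficient.
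\end{abstract}

\section{Introduction}

The operator of a power or transportation network can rarely control demand directly. It can post prices and observe how the users respond. If their preferences are unknown, it has to learn good prices while the network is running, so every price that it tries must be safe.

Hutchinson, Turan and Alizadeh \cite{hta} formulated this task as two bandit problems. In \emph{Safe Price Response (SPR)} the coordinator chooses the objective. In \emph{Safe Utility Maximization (SUM)} the objective is the users' own welfare, which is never observed. They obtained $\Ot(T^{2/3})$ regret for both, assuming linear constraints and demand that mixes known signatures. They left nonlinear constraints open, with power flow as the motivating case. Convex constraints were later treated with noiseless feedback \cite{spnum}. The power flow constraints, however, are not convex.

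Nonconvexity creates two difficulties. First, a local method can stop at a poor allocation, so the coordinator has to travel safely between distant parts of the feasible set. Second, the welfare of two distant allocations cannot be compared by visiting them. The difference is an integral of demand over intermediate prices, and those prices may be inefficient. We show that the first difficulty does not affect the regret exponent, and that the second does so once a geometric threshold is crossed.

The threshold is stated in terms of Federer's reach \cite{federer}. The reach of a closed set $E$ is the supremum of all $\rho$ such that every point at distance less than $\rho$ from $E$ has a unique nearest point in $E$. It is infinite for a convex set, equals $\rho$ for the exterior of a ball of radius $\rho$, and is zero at a re-entrant corner. It is compared with $L\Gamma$, which bounds how far demand would move if the optimal prices were set to zero.

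Our contributions hold for smooth, strongly concave utilities, a known safe price, and a feasible set that is connected without cusps (Assumptions \ref{a:util}--\ref{a:init}):
\begin{itemize}
\item We give a safe algorithm that competes with the \emph{global} optimum without a parametric model. Its regret is $\Ot(T^{\alpha_k})$ with $\alpha_k=\max\{\frac23,\frac{k+1}{k+3}\}$, and $\Ot(\sqrt T)$ when $\reach(E)>L\Gamma$. The exponent does not depend on the number of users.
\item We prove that \emph{every} set with $\reach(E)<L\Gamma$ forces regret $\Omega(T^{2/3})$, and that every set forces $\Omega(\sqrt T)$. For $k\le3$ this determines the minimax exponent of every set off the threshold. The theory in \cite{hta} has $k=1$ and its experiments have $k=3$.
\item For $k\ge4$ and $n\ge3$ we construct sets on which $\alpha_k$ is optimal.
\item We show that SPR has regret $\Ot(\sqrt T)$ whatever the reach. Below the threshold, SUM is therefore polynomially harder than SPR.
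\end{itemize}

\emph{Related Work:}
The closest works are \cite{hta} and the noiseless methods \cite{sdgm,spnum}. The method of \cite{spnum} has $\mathcal O(\log T)$ regret on convex sets, and we share its idea of aiming at targets inside a shrunk feasible set. Safe linear bandits \cite{amani,dir} reach $\Ot(\sqrt T)$ regret under convex constraints when the reward is observed. For nonconvex safe optimization, SafeOpt \cite{sui} uses observed values and a Gaussian process model, while barrier methods \cite{usmanova} find stationary points. Pricing under AC constraints with known market data is studied in \cite{guo}. To our knowledge, no earlier work bounds the regret of safe pricing against the global optimum of a nonconvex set.

Inducing a target consumption by gradient steps on prices, and maximizing welfare in this way without stage-wise safety, appear in \cite{ruw,rsuw}. Cesa-Bianchi, Colomboni and Kasy \cite{cck} showed that choosing a single tax rate has regret $T^{2/3}$ in general and $\sqrt T$ under concave welfare, because welfare is an integral of demand. The same separation occurs in partial monitoring \cite{bartok}. Our $T^{2/3}$ lower bound uses this mechanism. Here the welfare is always concave in the allocation, and the new points are the condition on the constraint set that triggers the mechanism, the safe algorithm, and the dependence on $k$. We also borrow multiscale elimination from Lipschitz bandits \cite{ksu} and chains of balls from the theory of uniform domains \cite{ms,jones}.

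\emph{Organization:}
Section \ref{s:sum} presents the problem, the algorithm and its regret. Section \ref{s:low} gives the lower bounds and the threshold, and Section \ref{s:ac} applies them to power flow. Complete proofs are in the Appendix.

\emph{Notation:}
We write $[n]=\{1,\dots,n\}$ and use Euclidean norms. A vector $x\in\R^d$ with $d=nk$ has blocks $x_1,\dots,x_n\in\R^k$. The \emph{margin} of $x$ is $m(x)=\dist(x,\R^d\setminus E)$. The symbols $\Ot$ and $\tilde\Theta$ suppress logarithms and factors that do not depend on $T$.

\section{Safe Utility Maximization under Nonconvex Constraints}\label{s:sum}

\subsection{Problem Setup}

In round $t\in[T]$ the coordinator posts a price $\gamma_i^t\in\R^k$ to each user $i\in[n]$, with one entry for each period of the day. Prices may have either sign. User $i$ has a private utility $f_i:\R^k\to\R$ and mean consumption
\begin{equation*}
x_i(\gamma_i)=\argmax_{u\in\R^k}\big(f_i(u)-\gamma_i^\top u\big).
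\end{equation*}
The coordinator observes $x(\gamma^t)+\nu^t$, where $\nu^t$ is noise. It knows the compact feasible set $E\subset\R^d$, whose diameter we denote by $D$. A run is \emph{safe} if $x(\gamma^t)\in E$ for all $t\in[T]$. With welfare $f(x)=\sum_if_i(x_i)$, the regret is
\begin{equation*}
R_T=\sum_{t=1}^T\Delta\big(x(\gamma^t)\big),\qquad \Delta(x)=\max_{y\in E}f(y)-f(x).
\end{equation*}
All constants in the following assumptions are known to the coordinator.

\begin{assumption}\label{a:util}
There are $0<\mu<L$ such that each $f_i$ is differentiable and, for all $u,v\in\R^k$,
\begin{equation}\label{e:curv}
\frac{\|u-v\|^2}{2L}\le f_i(v)+\nabla f_i(v)^\top(u-v)-f_i(u)\le\frac{\|u-v\|^2}{2\mu}.
\end{equation}
Also, there is $\Gamma>0$ such that some maximizer $x^*$ of $f$ over $E$ has $\|\nabla f(x^*)\|\le\Gamma$.
\end{assumption}

The price that induces $x$ is $\nabla f(x)$, so $\Gamma$ bounds an optimal price. For $k=1$, \eqref{e:curv} says that each demand curve has slope in $[-L,-\mu]$. This covers any mixture of signatures with such slopes. For $k>1$ it allows substitution between periods.

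We will work with the \emph{surplus} $\Psi_i(\gamma_i)=\max_u(f_i(u)-\gamma_i^\top u)$. By conjugate duality, \eqref{e:curv} holds if and only if $\Psi_i$ is $\mu$-strongly convex and $L$-smooth. In that case $\nabla\Psi_i=-x_i$, and
\begin{gather}
\mu\|\gamma_i-\gamma_i'\|\le\|x_i(\gamma_i)-x_i(\gamma_i')\|\le L\|\gamma_i-\gamma_i'\|,\label{e:bilip}\\
0\le\Psi_i(\gamma_i)+\gamma_i^\top u-f_i(u)\le\frac{\|u-x_i(\gamma_i)\|^2}{2\mu}.\label{e:gap}
\end{gather}

\begin{assumption}\label{a:noise}
Given the past and $\gamma^t$, each coordinate of $\nu^t$ has mean zero and is $\sigma$-subgaussian, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a:geo}
There is $\kappa\ge1$ such that any $a,b\in E$ are joined by a $1$-Lipschitz path $p:[0,\ell]\to E$ with
\begin{equation*}
\ell\le\kappa\|a-b\|,\qquad m(p(s))\ge\min\{s,\ell-s\}/\kappa\quad\text{for all }s.
\end{equation*}
\end{assumption}

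This is the defining property of uniform domains \cite{ms}. It holds for convex bodies and for closures of bounded connected Lipschitz domains \cite{jones}, and it is preserved by bi-Lipschitz maps. It allows holes, bottlenecks and re-entrant corners.

\begin{assumption}\label{a:init}
For some $0<\zeta<\max_xm(x)$, the coordinator is given a price $\gamma^0$ with $m(x(\gamma^0))\ge\zeta$.
\end{assumption}

Fix $E$, the constants above, and $\delta\in(0,1/100]$. An \emph{instance} is a choice of utilities, noise and $\gamma^0$ that satisfies the assumptions. The \emph{minimax regret} $\MR(E)$ is the infimum of all $B$ for which some policy, on every instance, is safe and has $R_T\le B$ with probability at least $1-\delta$.

\subsection{Proposed Algorithm}

We choose units so that $L=D=1$, and set
\begin{equation*}
G=\Gamma+1/\mu,\qquad \Lambda=\log(2dT^2/\delta),\qquad N(e)=\lceil2d\sigma^2\Lambda/e^2\rceil .
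\end{equation*}
Then $f$ is $G$-Lipschitz on the convex hull of $E$, and averaging $N(e)$ rounds reduces the noise to norm $e$ with high probability. Let $X\subset E$ be a finite set within distance $\zeta/(8\kappa T)$ of every point of $E$. The algorithm starts by finding a point $y^0\in X$ close to $x(\gamma^0)$. For $a\in E$ and $0<r\le\zeta/2$, we write $a^{[r]}$ for a point with
\begin{equation}\label{e:pull}
m(a^{[r]})\ge r,\qquad\|a^{[r]}-a\|\le2\kappa r .
\end{equation}
Lemma \ref{l:geo} shows that one exists.

\emph{Steering.}
Algorithm \ref{alg:steer} safely finds a price whose response is within $r$ of a target $y$. It moves along a path from $y^0$ to $y$, and it takes shorter steps and more samples as the margin shrinks.

\begin{algorithm}[t]
\caption{$\textsc{Steer}(y,r)$, for $0<r\le m(y)$}\label{alg:steer}
\begin{algorithmic}[1]
\State Take the path $p:[0,\ell]\to E$ from $y$ to $y^0$ in Assumption \ref{a:geo}, and set $p(s)=y^0$ for $\ell\le s\le\kappa$.
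\State Let $\omega(s)=\min\{\zeta/2,\max\{r,s\}\}/(2\kappa)$. Set $\gamma\gets\gamma^0$ and $s\gets\kappa$.
\While{$s>0$}
\State Post $\gamma$ for $N(\mu\omega(s)/2)$ rounds, and let $\hat x$ be the average observation.
\State Set $\gamma\gets\gamma+\hat x-p(s)$, and then $s\gets\max\{0,s-\mu\omega(s)/8\}$.
\EndWhile
\State \Return $\gamma$.
\end{algorithmic}
\end{algorithm}

\emph{Nodes.}
Algorithm \ref{alg:main} works in epochs. An epoch starts with a set $S\subseteq X$ of roughly $\epsilon$-optimal candidates. Define
\begin{equation*}
h=\min\Big\{\frac{\zeta}{16\kappa},\frac{\sqrt{\mu\epsilon/n}}{50\kappa^2}\Big\},\quad w=\diam S+2\kappa^2h,\quad H=1+\frac{256\kappa}{\mu}\log\frac1h,\quad\eta=\frac{\epsilon}{16nH}.
\end{equation*}
The \emph{scales} are the numbers $r\in\{h,2h,4h,\dots\}$ with $r\le w$. For each scale let
\begin{equation*}
Y_r=\{y\in E:\ m(y)\ge4r,\ \dist(y,S)\le48\kappa^2r\}.
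\end{equation*}
Let $Z_{i,r}$ be a maximal subset of $Y_r$ whose $i$th blocks are pairwise more than $\mu r/8$ apart. Its elements are the \emph{nodes} of user $i$ at scale $r$, and nodes of different users or scales are treated as distinct. A node is a full allocation, but only one of its blocks is used in the packing. This is why the regret exponent depends on $k$ and not on $nk$. Each node $z\in Z_{i,r}$ receives the price $\gamma(z)=\textsc{Steer}(z,\mu r/3)$.

\emph{Links.}
A \emph{link} at scale $r$ is a pair $z\in Z_{i,r}$, $z'\in Z_{i,r}\cup Z_{i,2r}$ with $\|z_i-z_i'\|\le\mu r$. To measure it, let
\begin{equation*}
v=\gamma_i(z')-\gamma_i(z),\qquad N_r=\max\{\lceil8r^2/\eta\rceil,\,N(\eta/(4r))\}.
\end{equation*}
For $j=1,\dots,N_r$, post $\gamma(z)$ with its $i$th block replaced by $\gamma_i(z)+jv/N_r$. If $\hat x_i$ is the average observation for user $i$, then $-v^\top\hat x_i$ estimates $\Psi_i(\gamma_i(z'))-\Psi_i(\gamma_i(z))$. Traversing a link backwards changes the sign of the estimate.

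The following geometric fact lets us compare any two candidates.

\begin{lemma}\label{l:chain}
Let Assumption \ref{a:geo} hold and $m(y^0)\ge\zeta/2$. For $a,b\in S$ and $i\in[n]$, there is a chain of at most $H$ links from some $z^a\in Z_{i,h}$ to some $z^b\in Z_{i,h}$, where $\|z_i^a-a_i\|$ and $\|z_i^b-b_i\|$ are at most $(16\kappa^2+1/8)h$.
\end{lemma}

Fix $a\in S$. For $b\in S$, let $\hat\Psi_i(b)$ be the sum of the link estimates along this chain, and define
\begin{equation}\label{e:est}
\hat f(b)=\sum_{i=1}^n\Big[\hat\Psi_i(b)+\gamma_i(z^b)^\top b_i-\gamma_i(z^a)^\top a_i\Big],
\end{equation}
where $z^a,z^b$ depend on $i$. This estimates $f(b)-f(a)$. The regret of an epoch can be bounded before it is run, in terms of
\begin{equation}\label{e:W}
W=\epsilon^{-2}\sum_{i,r}|Z_{i,r}|\,r^3 .
\end{equation}
The algorithm stops exploring when $W$ exceeds the cost $\epsilon T$ of committing to a current candidate.

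\begin{algorithm}[t]
\caption{Safe Chained Elimination}\label{alg:main}
\begin{algorithmic}[1]
\State Post $\gamma^0$ for $N(\zeta/(16\kappa))$ rounds. Let $y^0$ be a point of $X$ nearest to the average observation.
\State If $m(y^0)<\zeta/2$, post $\gamma^0$ until the end. Otherwise set $S\gets X$ and $\epsilon\gets G$.
\While{$\epsilon>T^{-1/2}$ and the value $W$ in \eqref{e:W} is at most $\epsilon T$}
\State Find the price of every node, and then measure every link.
\State Compute $\hat f$ with \eqref{e:est}.
\State Set $S\gets\{b\in S:\hat f(b)\ge\max_S\hat f-\epsilon/4\}$, and then $\epsilon\gets\epsilon/2$.
\EndWhile
\State Choose $a\in S$ and let $r=\zeta/(2\sqrt T)$. Post $\textsc{Steer}(a^{[r]},r)$ until the end.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Let $q=\max\{k,3\}$, so that $\alpha_k=(q+1)/(q+3)$.

\begin{theorem}\label{t:up}
Let Assumptions \ref{a:util}--\ref{a:init} hold. With probability at least $1-\delta$, Algorithm \ref{alg:main} is safe and $R_T=\Ot(T^{\alpha_k})$. If also, for some $\lambda>0$,
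\begin{equation}\label{e:growth}
\Delta(x)\ge\lambda\|x-x^*\|^2\quad\text{for all }x\in E,
\end{equation}
then on the same event $R_T=\Ot(\sqrt T+\lambda^{-q/3}T^{1/3})$. The algorithm does not need to know $\lambda$. For fixed $k$, and in units with $L=D=1$, the hidden factors are polynomial in $n,\kappa,1/\mu,\Gamma,\sigma,1/\zeta$ and $\log(T/\delta)$.
\end{theorem}

\emph{Proof sketch:}
The full proof is in Appendix \ref{x:up}. A link at scale $r$ needs about $r^2/\epsilon^2$ samples. Each is taken within $\mathcal O(r)$ of a candidate and so costs $\mathcal O(r)$. By \eqref{e:gap}, scales below $\sqrt\epsilon$ are not needed. There are about $(w/r)^k$ links per user at scale $r$. The coarsest scale dominates when $k\le3$ and the finest dominates when $k\ge3$. Under \eqref{e:growth} the candidates shrink to diameter $\sqrt\epsilon$, and only the finest scales remain.

The reach enters through the next lemma, which is proved in Appendix \ref{x:growth}.

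\begin{lemma}\label{l:growth}
Let Assumption \ref{a:util} hold.
(a) If $\rho=\reach(E)>L\Gamma$, then \eqref{e:growth} holds with $\lambda=\frac12(1/L-\Gamma/\rho)$.
(b) Whatever the reach, for Lebesgue-almost every $c\in\R^d$ the welfare $f(x)+c^\top x$ satisfies \eqref{e:growth} at its maximizer for some $\lambda>0$.
\end{lemma}

Part (b) shows that the slower rates come from near ties between distant allocations. No comparison is needed at all when the objective is known.

\begin{corollary}\label{c:spr}
Let \eqref{e:curv} and Assumptions \ref{a:noise}--\ref{a:init} hold, and measure regret with a known Lipschitz function on $E$ in place of $f$. Run line 1 of Algorithm \ref{alg:main}, and then its last line with $a$ a maximizer of this function. With probability at least $1-\delta$, this is safe and has regret $\Ot(\sqrt T)$.
\end{corollary}

\section{Lower Bounds and the Threshold}\label{s:low}

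\begin{theorem}\label{t:low}
Fix $0<\mu<L$, $\Gamma>0$, $\sigma>0$ and $\delta\in(0,1/100]$. The following hold as $T\to\infty$, already for Gaussian noise.
\begin{enumerate}
\item[(a)] For every compact $E$ and every $0<\zeta<\max m$, we have $\MR(E)=\Omega(\sqrt T)$.
\item[(b)] If in addition $\reach(E)<L\Gamma$, then $\MR(E)=\Omega(T^{2/3})$.
\item[(c)] For $n\ge3$ and every $k$, there is a set $E$ satisfying Assumption \ref{a:geo} such that $\MR(E)=\Omega(T^{(k+1)/(k+3)})$ for every $0<\zeta<\max m$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch:}
The full proof is in Appendix \ref{x:low}. For (b), a point with two nearest points in $E$ gives a quadratic welfare with two maximizers. We break the tie by changing one demand curve only at prices that are clearly suboptimal. For (c), the optimal allocations form a $k$-dimensional ridge, and we hide a gain of $\epsilon$ in one of $\epsilon^{-k/2}$ cells. On the ridge, any displacement of the first user's demand is unsafe in one of its two directions. A safe policy must therefore pay regret at least proportional to the size of the signal that it tests for.

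In the proof of (b), all but one of the demand curves are known, and that one is a mixture of two signatures that do not depend on $T$. Knowing such signatures therefore does not remove the lower bound.

Theorem \ref{t:up}, Lemma \ref{l:growth}(a) and Theorem \ref{t:low} together give the main result.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:util}--\ref{a:init}, with $\delta\in(0,1/100]$ fixed,
\begin{equation*}
\MR(E)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }\reach(E)>L\Gamma,\\ \tilde\Theta(T^{2/3})&\text{if }\reach(E)<L\Gamma\text{ and }k\le3.\end{cases}
\end{equation*}
If $\reach(E)<L\Gamma$ and $k\ge4$, then $\MR(E)$ is $\Omega(T^{2/3})$ and $\Ot(T^{(k+1)/(k+3)})$. For $n\ge3$, the upper bound is attained up to logarithms by some $E$.
\end{theorem}

\section{Application to AC Power Flow}\label{s:ac}

Condition \eqref{e:growth} can be checked without computing the reach. Suppose that $E=\{x:c_j(x)\le0\text{ for all }j\}$, where each $c_j(x)+K\|x\|^2/2$ is convex and differentiable. Suppose also that $\nabla f(x^*)=\sum_j\pi_j\nabla c_j(x^*)$, with multipliers $\pi_j\ge0$ on the active constraints. For $x\in E$ and active $j$, we have $\nabla c_j(x^*)^\top(x-x^*)\le K\|x-x^*\|^2/2$. Hence \eqref{e:curv} gives \eqref{e:growth} with
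\begin{equation}\label{e:mult}
\lambda=\tfrac12\Big(1/L-K\sum_j\pi_j\Big),
\end{equation}
whenever this is positive. Under Assumptions \ref{a:util}--\ref{a:init}, moderate congestion prices therefore give $\Ot(\sqrt T)$ regret without linearizing the network.

A single line already shows both regimes. Let a source of voltage $1$ feed a complex consumption $\mathsf s=x_1+\mathrm jx_2$ through an impedance $\mathsf z$, with $x_1$ and $x_2$ priced separately. The squared voltage magnitude at the load is the larger root $U$ of $|\mathsf z^*\mathsf s+U|^2=U$. An upper voltage limit $U\le\bar v^2$ thus implies
\begin{equation*}
\big|\mathsf s+\bar v^2/\mathsf z^*\big|\ge\bar v/|\mathsf z|,
\end{equation*}
with equality when the limit is attained. So $E$ avoids an open disk of radius $\bar v/|\mathsf z|$, which is approximately the short-circuit power of the line.

If the limit is attained at two feasible points, both are nearest to the center of the disk, and $\reach(E)\le\bar v/|\mathsf z|$. Theorem \ref{t:low}(b) then gives minimax regret $\Omega(T^{2/3})$ when $L\Gamma>\bar v/|\mathsf z|$. Conversely, suppose that $L\Gamma<\bar v/|\mathsf z|$ and that only this limit binds at the optimum. Then \eqref{e:mult} applies with $K=|\mathsf z|/\bar v$ and $\pi=\|\nabla f(x^*)\|\le\Gamma$, and the regret is $\Ot(\sqrt T)$. In this example, learning becomes harder when the demand displaced by prices can exceed the short-circuit power.

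\section{Conclusion}

For smooth, strongly concave utilities and a known safe price, safe pricing remains possible on any feasible set satisfying Assumption \ref{a:geo}. Nonconvexity leaves the regret exponent unchanged when the reach exceeds $L\Gamma$, and raises it to at least $2/3$ when the reach is smaller.

Several questions remain. At $\reach(E)=L\Gamma$ we know only that the exponent lies in $[1/2,\alpha_k]$. For $k\ge4$ we determine the worst-case exponent below the threshold when $n\ge3$, but not the exponent of each set. Our algorithm enumerates a net of $E$, so its guarantees are statistical and not computational. Finally, we require demand to be strictly responsive to price, and, as in \cite{hta}, safety refers to the mean consumption.

\appendix

\subsection{Proof of Theorem \ref{t:up}}\label{x:up}

Here $L=D=1$, so $\mu<1$, $\zeta\le1$, $G\ge1$, and the paths of Assumption \ref{a:geo} have $\ell\le\kappa$. We write $A\lesssim B$ if $A\le CB$, where $C$ is a factor of the kind allowed in the theorem.

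\subsubsection{Preliminary analysis}
Apply the subgaussian tail bound to each of the $d$ coordinates and each of the at most $T^2$ windows of consecutive rounds. With probability at least $1-\delta$, the average noise over every window of length $N$ has norm at most $\sigma\sqrt{2d\Lambda/N}$. This is at most $e$ when $N\ge N(e)$. We work on this event, and the rest of the proof is deterministic.

In line 1, the average observation is within $\zeta/(16\kappa)$ of $x(\gamma^0)$, and hence within $3\zeta/(16\kappa)$ of $X$. Therefore
\begin{equation}\label{e:y0}
\|x(\gamma^0)-y^0\|\le\zeta/(4\kappa),\qquad m(y^0)\ge\zeta/2 .
\end{equation}

\begin{lemma}\label{l:geo}
\begin{enumerate}
\item[(a)] On a path from $a$ to $b$ as in Assumption \ref{a:geo}, $m(p(s))\ge\max\{m(a),s\}/(2\kappa)$ for $s\le\ell/2$. The symmetric bound holds on the other half.
\item[(b)] A point satisfying \eqref{e:pull} exists.
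\item[(c)] Let $\omega>0$ be $\frac12$-Lipschitz on a compact interval. Cross the interval in steps of length $\mu\omega(s)/8$, where $s$ is the current position, truncating the last step. Each step multiplies $\omega$ by a factor in $[1-\mu/16,1+\mu/16]$, and there are at most $1+(16/\mu)\int ds/\omega(s)$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $s\le m(a)/2$, then $m(p(s))\ge m(a)/2$ because $m$ is $1$-Lipschitz. Otherwise use $m(p(s))\ge s/\kappa$.
(b) Take the path from $a$ to $y^0$. Use $y^0$ if $\ell\le2\kappa r$, and $p(\kappa r)$ otherwise.
(c) The first claim follows from the Lipschitz bound. During a full step $\omega$ at most doubles, so the step contributes at least $\mu/16$ to the integral.
\end{proof}

\subsubsection{Steering}
\begin{lemma}\label{l:steer}
$\textsc{Steer}(y,r)$ is safe and returns a price $\gamma$ with $\|x(\gamma)-y\|\le r$. If $r\gtrsim T^{-1/2}$, its regret is $\lesssim\Delta(y)/r^2+1/r$.
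\end{lemma}
\begin{proof}
The map $\gamma\mapsto\gamma+x(\gamma)$ is the gradient of $\|\gamma\|^2/2-\sum_i\Psi_i(\gamma_i)$, which is convex and $(1-\mu)$-smooth. So the map is $(1-\mu)$-Lipschitz. For any $u$ and $\gamma'=\gamma+x(\gamma)-u$, this gives
\begin{equation}\label{e:contract}
\|x(\gamma')-u\|=\|\gamma'+x(\gamma')-\gamma-x(\gamma)\|\le(1-\mu)\|x(\gamma)-u\| .
\end{equation}

We claim that $\|x(\gamma)-p(s)\|\le\omega(s)$ throughout. At $s=\kappa$ this is \eqref{e:y0}. Suppose that it holds at $s$, and let $(\gamma^+,s^+)$ be the next pair. The price $\gamma^+$ is within $\mu\omega(s)/2$ of the exact update with $u=p(s)$. By \eqref{e:contract}, \eqref{e:bilip} and Lemma \ref{l:geo}(c),
\begin{equation*}
\|x(\gamma^+)-p(s^+)\|\le\Big(1-\mu+\frac\mu2+\frac\mu8\Big)\omega(s)\le\omega(s^+).
\end{equation*}
This proves the claim. Lemma \ref{l:geo}(a), with $m(y)\ge r$ and $m(y^0)\ge\zeta/2$, gives $m(p(s))\ge\omega(s)$. Hence every posted price is safe. The final error is at most $\omega(0)\le r$.

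For the regret, note that $s\le(4\kappa^2/\zeta)\,\omega(s)$ and $\omega(s)\ge\zeta r/(4\kappa)$. A round at position $s$ costs at most $\Delta(y)+G(s+\omega(s))\lesssim\Delta(y)+\omega(s)$, and there are $\lesssim\omega(s)^{-2}$ such rounds. So each position costs $\lesssim\Delta(y)/r^2+1/r$. By Lemma \ref{l:geo}(c), there are $\lesssim1+\log(1/r)\lesssim1$ positions.
\end{proof}

\subsubsection{Chains (proof of Lemma \ref{l:chain})}
Since $8\kappa h\le\zeta/2$, the points $a^{[8\kappa h]}$ and $b^{[8\kappa h]}$ exist. They are within $16\kappa^2h$ of $a$ and $b$. Join them by a path $p$ as in Assumption \ref{a:geo}, so that $\ell\le\kappa(\diam S+32\kappa^2h)$. Put
\begin{equation*}
t(s)=\min\{s,\ell-s\},\qquad\omega(s)=\max\{h,t(s)/(8\kappa)\}.
\end{equation*}
Then $\omega\le w$. By Lemma \ref{l:geo}(a) and the triangle inequality,
\begin{equation}\label{e:onpath}
m(p(s))\ge4\omega(s),\qquad\dist(p(s),S)\le t(s)+16\kappa^2h\le24\kappa^2\omega(s).
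\end{equation}

Let $0=s_0<\dots<s_J=\ell$ be the positions from Lemma \ref{l:geo}(c). Since $\ell\le\kappa$ and $h\le1/16$,
\begin{equation*}
\int_0^\ell\frac{ds}{\omega(s)}\le16\kappa\Big(1+\log\frac1{16h}\Big)\le16\kappa\log\frac1h,
\end{equation*}
so $J\le H$. Let $r_j$ be the scale with $r_j\le\omega(s_j)<2r_j$. By \eqref{e:onpath}, $p(s_j)\in Y_{r_j}$. By maximality, there is $z^j\in Z_{i,r_j}$ with $\|z_i^j-p_i(s_j)\|\le\mu r_j/8$.

Consecutive scales differ by a factor of at most two. With $r=\min\{r_j,r_{j+1}\}$, we have $s_{j+1}-s_j\le\mu r_j/4\le\mu r/2$, and so
\begin{equation*}
\|z_i^j-z_i^{j+1}\|\le\mu r/2+3\mu r/8\le\mu r .
\end{equation*}
Thus consecutive nodes are linked. Finally, $r_0=r_J=h$, which gives the claim about the two ends. \hfill$\square$

\subsubsection{One epoch}
Let $\bar x$ maximize $f$ over $X$, so that $\Delta(\bar x)\le G/T$. Consider the invariant
\begin{equation}\label{e:inv}
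\bar x\in S,\qquad f(\bar x)-f(b)\le\epsilon\quad\text{for all }b\in S .
\end{equation}
It holds initially. Every value of $\epsilon$ in the algorithm lies in $[T^{-1/2}/2,G]$. Hence $\sqrt\epsilon\lesssim h\le\sqrt\epsilon$, and \eqref{e:inv} implies $\Delta\lesssim\epsilon$ on $S$.

\begin{lemma}\label{l:epoch}
An epoch that starts with \eqref{e:inv} is safe, has regret $\lesssim W$, and ends with \eqref{e:inv} for the new $S$ and $\epsilon$.
\end{lemma}
\begin{proof}
\emph{Safety.} Node prices are found safely by Lemma \ref{l:steer}. For a link $(z,z')$ at scale $r$,
\begin{equation*}
\|x_i(\gamma_i(z))-x_i(\gamma_i(z'))\|\le\mu r/3+\mu r+2\mu r/3=2\mu r .
\end{equation*}
By \eqref{e:bilip}, $\|v\|\le2r$. While the link is measured, the response therefore stays within $\mu r/3+2r<4r\le m(z)$ of $z$.

\emph{Accuracy.} We have
\begin{equation*}
\Psi_i(\gamma_i(z'))-\Psi_i(\gamma_i(z))=-\int_0^1v^\top x_i(\gamma_i(z)+\theta v)\,d\theta .
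\end{equation*}
The integrand is $\|v\|^2$-Lipschitz, so the Riemann sum has error at most $4r^2/N_r\le\eta/2$. The noise adds at most $\|v\|\eta/(4r)\le\eta/2$. Thus $\hat\Psi_i(b)$ is within $H\eta=\epsilon/(16n)$ of $\Psi_i(\gamma_i(z^b))-\Psi_i(\gamma_i(z^a))$.

By Lemmas \ref{l:chain} and \ref{l:steer}, $\|x_i(\gamma_i(z^b))-b_i\|\le17\kappa^2h$. Then \eqref{e:gap} gives
\begin{equation*}
0\le\Psi_i(\gamma_i(z^b))+\gamma_i(z^b)^\top b_i-f_i(b_i)\le\frac{289\kappa^4h^2}{2\mu}\le\frac{\epsilon}{16n},
\end{equation*}
and the same holds at $a$. Summing over the users, $|\hat f(b)-f(b)+f(a)|\le\epsilon/8$ for all $b\in S$. It follows that $\bar x$ survives the elimination, and that every survivor $b$ has $f(\bar x)-f(b)\le\epsilon/2$.

\emph{Regret.} A node $z$ at scale $r$ has $\Delta(z)\lesssim\epsilon+r\lesssim r$. By Lemma \ref{l:steer}, finding its price costs $\lesssim1/r\lesssim r^3/\epsilon^2$, since $r\gtrsim\sqrt\epsilon$. A link at scale $r$ takes $N_r\lesssim r^2/\epsilon^2$ rounds, and each costs $\lesssim r$. By a volume bound, each node is the first element of at most $2\cdot17^k$ links. Summing over the nodes gives regret $\lesssim W$.
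\end{proof}

\subsubsection{Complete regret bound}
Line 1 costs $\lesssim1$. In the last line, $\Delta(a^{[r]})\lesssim\epsilon+T^{-1/2}$. By Lemma \ref{l:steer}, steering to this point and posting the resulting price is safe and costs $\lesssim\epsilon T+\sqrt T$. This step uses only that the objective is Lipschitz on $E$, so with $\epsilon=0$ it also proves Corollary \ref{c:spr}.

Let $(\epsilon_j,W_j)$ be the values at the $j$th test of the loop condition. There are $\lesssim1$ tests. An epoch is run only if $W_j\le\epsilon_jT$. At the exit, either $\epsilon_jT\le\sqrt T$ or $\epsilon_jT<W_j$. Therefore
\begin{equation}\label{e:sum}
R_T\lesssim\sqrt T+\sum_j\min\{W_j,\epsilon_jT\}.
\end{equation}
The bound remains valid if the horizon ends partway through, since all per-round regrets are nonnegative.

The $i$th blocks of $Y_r$ lie in a ball of radius $49\kappa^2w$ in $\R^k$. A volume bound gives $|Z_{i,r}|\le(785\kappa^2w/(\mu r))^k$. For $h\le r\le w$ we have $(w/r)^kr^3\le w^qh^{3-q}$, and there are $\lesssim1$ scales. Hence
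\begin{equation*}
W\lesssim w^q\,\epsilon^{-(q+1)/2}.
\end{equation*}
We now use $\min\{A\epsilon^{-\beta},\epsilon T\}\le A^{1/(1+\beta)}T^{\beta/(1+\beta)}$. In all cases $w\lesssim1$, and taking $\beta=(q+1)/2$ in \eqref{e:sum} gives $R_T\lesssim T^{\alpha_k}$. Under \eqref{e:growth}, $w\lesssim\sqrt{(1+1/\lambda)\epsilon}$, so $W\lesssim(1+1/\lambda)^{q/2}\epsilon^{-1/2}$. Taking $\beta=1/2$ gives $R_T\lesssim\sqrt T+\lambda^{-q/3}T^{1/3}$. \hfill$\square$

\subsection{Proof of Lemma \ref{l:growth}}\label{x:growth}

(a) We use \cite[Thm.~4.8(7)]{federer}: if $E$ has reach $\rho>0$ and $a$ is the unique point of $E$ nearest to $z$, then
\begin{equation*}
(z-a)^\top(x-a)\le\frac{\|z-a\|\,\|x-a\|^2}{2\rho}\quad\text{for all }x\in E .
\end{equation*}
Let $\gamma^*=\nabla f(x^*)$. Optimality and the upper bound in \eqref{e:curv} give $\gamma^{*\top}(x-x^*)\le\|x-x^*\|^2/(2\mu)$ on $E$. So $x^*$ is the unique point of $E$ nearest to $x^*+\mu\gamma^*/2$. Federer's inequality then gives $\gamma^{*\top}(x-x^*)\le\Gamma\|x-x^*\|^2/(2\rho)$. By the lower bound in \eqref{e:curv},
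\begin{equation*}
\Delta(x)\ge\frac{\|x-x^*\|^2}{2L}-\gamma^{*\top}(x-x^*)\ge\frac12\Big(\frac1L-\frac\Gamma\rho\Big)\|x-x^*\|^2 .
\end{equation*}

(b) This is a standard argument. The function $\Phi(c)=\max_{x\in E}(f(x)+c^\top x)$ is convex and Lipschitz. By Alexandrov's theorem \cite[Sec.~6.4]{eg}, it has a second-order expansion at almost every $c$. At such a point the maximizer is $x^*=\nabla\Phi(c)$, and for some $K>0$ we have $\Phi(c+u)\le\Phi(c)+u^\top x^*+K\|u\|^2/2$ for all $u$. For $x\in E$ and $u=(x-x^*)/K$,
\begin{equation*}
f(x)+c^\top x\le\Phi(c+u)-u^\top x\le\Phi(c)-\|x-x^*\|^2/(2K).
\end{equation*}
This is \eqref{e:growth} with $\lambda=1/(2K)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:low}}\label{x:low}

\subsubsection{Preliminary analysis}
The noise is independent $\mathcal N(0,\sigma^2I)$ and $T$ is large. Each construction perturbs a base response by a uniformly small amount. We choose $\gamma^0$ so that the base response has maximal margin. Since $\zeta<\max m$, this one price satisfies Assumption \ref{a:init} in all of the perturbed instances. Given $B$, a run \emph{succeeds} if it is safe and $R_T\le B$.

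\begin{lemma}\label{l:change}
Run one policy on two instances with the same $\gamma^0$, with laws $P,Q$ and responses $x^P,x^Q$. Let $\tau\in[T+1]$ be a random time and $A$ an event such that $\{\tau=t\}$ and $A\cap\{\tau=t\}$ are determined by $\gamma^1,\dots,\gamma^{\min\{t,T\}}$ for each $t$. If
\begin{equation*}
\sum_{t<\tau}\|x^P(\gamma^t)-x^Q(\gamma^t)\|^2\le\sigma^2/2\quad\text{on }A,
\end{equation*}
then $Q(A)\ge P(A)^2/2$.
\end{lemma}
\begin{proof}
In the filtration generated by the policy's random seed and the observations, $\tau-1$ is a stopping time and $A$ is known at that time. Let $\xi^t=x^P(\gamma^t)-x^Q(\gamma^t)$, and let $\nu^t$ be the noise under $Q$. Put $M=\sum_{t<\tau}\xi^{t\top}\nu^t/\sigma^2$ and $V=\sum_{t<\tau}\|\xi^t\|^2/\sigma^2$. The stopped likelihood ratio is $e^{M-V/2}$, and $\mathbb E_Q[e^{2M-2V}]=1$. By Cauchy--Schwarz,
\begin{equation*}
P(A)^2\le Q(A)\,\mathbb E_Q[e^{2M-V}\mathbf 1_A]\le e^{1/2}Q(A).\qedhere
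\end{equation*}
\end{proof}

Parts (a) and (b) use $\tau=T+1$.

\subsubsection{Proof of part (a)}
Let $e$ be a unit vector and let $a$ maximize $e^\top x$ over $E$. Put $z=a+L\Gamma e/2$ and $\epsilon=\sigma/\sqrt{2T}$. For $\theta\in\{0,\epsilon\}$, take $f^\theta(x)=-\|x-z-\theta e\|^2/(2L)$. The response is $x^\theta(\gamma)=z+\theta e-L\gamma$. The optimum is $a$, and its price has norm $\Gamma/2+\theta/L\le\Gamma$.

Let $A$ be the event that all prices are safe for $\theta=\epsilon$. For a policy that is safe with probability $1-\delta$, Lemma \ref{l:change} shows that $A$ has probability at least $0.49$ when $\theta=0$. On $A$ we have $e^\top(a-x^0(\gamma^t))\ge\epsilon$ for all $t$. By concavity, each round then costs at least $\Gamma\epsilon/2$ when $\theta=0$. Hence $\MR(E)\ge\Gamma\epsilon T/2$.

\subsubsection{Proof of part (b)}
Since $\reach(E)<L\Gamma$, some $z$ with $\dist(z,E)<L\Gamma$ has two nearest points $a\ne b$ in $E$. Choose $\beta$ with $\max\{\mu,\dist(z,E)/\Gamma\}<\beta<L$. The base welfare $f^\circ(x)=-\|x-z\|^2/(2\beta)$ has response $z-\beta\gamma$. Its maximum $F$ over $E$ is attained at $a$ and $b$, whose prices have norm less than $\Gamma$.

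Choose a scalar coordinate $c\in[d]$ in which $a$ and $b$ differ, and let $g(x)=(z_c-x_c)/\beta$. We may assume that $g(b)<g(a)$. Fix a closed interval $I\subset(g(b),g(a))$ of positive length and two smooth functions:
\begin{itemize}
\item $\phi:\R\to[0,1]$ equals $1$ on $I$ and has compact support in $(g(b),g(a))$;
\item $\chi:\R\to[-1,1]$ equals $1$ to the left of $I$ and $-1$ to the right of $I$.
\end{itemize}
For a small constant $\eta>0$ and $|\theta|\le\eta$, define an instance by its total surplus
\begin{equation*}
\Psi^\theta(\gamma)=\frac\beta2\|\gamma\|^2-z^\top\gamma-\eta\phi(\gamma_c)+\theta\chi(\gamma_c).
\end{equation*}
This is a sum over users, and for small $\eta$ its Hessian lies between $\mu$ and $L$ times the identity. The response $x^\theta=-\nabla\Psi^\theta$ is affine in $\theta$, so it is a mixture of $x^{\eta}$ and $x^{-\eta}$.

The welfare is $f^\theta(x)=\min_\gamma(\Psi^\theta(\gamma)+\gamma^\top x)$. Substituting $\gamma=(z-x)/\beta$ gives
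\begin{equation}\label{e:tie}
f^\theta(x)\le f^\circ(x)-\eta\phi(g(x))+\theta\chi(g(x)).
\end{equation}
Equality holds at $a$ and $b$, because their prices are unchanged. So the optimal welfare is $F+|\theta|$, it is attained at $a$ or $b$, and Assumption \ref{a:util} holds.

The value $g(x^\theta(\gamma))$ is a strictly increasing function of $\gamma_c$ that fixes both endpoints of $I$. It therefore lies to the left of, in, or to the right of $I$ exactly when $\gamma_c$ does. By \eqref{e:tie}, the regret of a safe price is
\begin{itemize}
\item at least $\eta$ if $\gamma_c\in I$;
\item at least $2|\theta|$ if $\theta>0$ and $\gamma_c$ is to the right of $I$, or if $\theta<0$ and $\gamma_c$ is to the left of $I$.
\end{itemize}

Let $C=\max|\chi'|$, $\epsilon=(\eta\sigma^2/(4C^2T))^{1/3}\le\eta/2$ and $B=\epsilon T/2$. Suppose that a policy succeeds with probability at least $1-\delta$ for both $\theta=\pm\epsilon$. Let $A$ be the event that its prices succeed for $\theta=\epsilon$. On $A$, at most $B/\eta\le T/4$ rounds have $\gamma_c\in I$, and at most $T/4$ have $\gamma_c$ to the right of $I$. The remaining rounds, if safe, cost at least $\epsilon T>B$ in total when $\theta=-\epsilon$. So $A$ is a failure for $\theta=-\epsilon$.

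The two responses differ only when $\gamma_c\in I$, and then by at most $2C\epsilon$. On $A$, the squared differences sum to at most $4C^2\epsilon^2B/\eta=\sigma^2/2$. By Lemma \ref{l:change}, $A$ has probability at least $0.49$ when $\theta=-\epsilon$, which is a contradiction. Hence $\MR(E)\ge B=\Omega(T^{2/3})$.

\subsubsection{Proof of part (c)}
Rescale quantities and prices so that $\mu<1<L$ and $\Gamma=5$. Write $x=(x',y)$, where $y$ is the last scalar coordinate. Since $n\ge3$, the blocks $x_1$ and $x_2$ are part of $x'$. Let
\begin{equation*}
E=\Big\{(x',y):\ \|x'\|\le\tfrac12,\ \ \sqrt{1-\|x'\|^2}+\|x_1-x_2\|\le y\le3\Big\}.
\end{equation*}
The lower limit on $y$ is a Lipschitz function of $x'$ and is less than $2$. So $E$ is a bi-Lipschitz image of a solid cylinder, and Assumption \ref{a:geo} holds. Squaring the lower limit gives
\begin{equation}\label{e:ridge}
\|x\|^2\ge1+\|x_1-x_2\|\quad\text{for all }x\in E .
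\end{equation}
For $u\in\R^k$ with $\|u\|\le1/3$, let $p(u)$ have $x_1=x_2=u$, $y=\sqrt{1-2\|u\|^2}$, and all other entries zero. Then $p(u)\in E$ and $\|p(u)\|=1$. The base instance has welfare $-\|x\|^2/2$, response $-\gamma$, and regret $\Delta^\circ(x)=(\|x\|^2-1)/2$.

\emph{The alternatives.}
Let $h=T^{-1/(k+3)}$, and let $c_1,\dots,c_M$ be a maximal $2h$-separated subset of the ball of radius $1/3$ in $\R^k$. Then $M\ge(6h)^{-k}$, and the cells $\mathcal C_j=\{\gamma:\|\gamma_1-c_j\|<h\}$ are disjoint. Fix a smooth $\phi:\R^k\to[0,1]$ with support in the open unit ball and $\phi(0)=1$. Let $\epsilon=\eta h^2$ for a small constant $\eta>0$. In instance $(j,\pm)$, user $1$ has surplus
\begin{equation*}
\|\gamma_1\|^2/2\pm\epsilon\,\phi\big((\gamma_1-c_j)/h\big),
\end{equation*}
and the other users are unchanged. For small $\eta$, \eqref{e:curv} holds. The response is $-\gamma\mp\xi_j(\gamma)$, where $\xi_j$ affects only the first block, vanishes outside $\mathcal C_j$, and has norm at most $Ch\le1/2$ for a constant $C$. Since $\|x\|\le4$ on $E$, every safe price has norm at most $5$, and Assumption \ref{a:util} holds.

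We need two facts. First, in instance $(j,+)$ the price $-p(-c_j)$ induces $p(-c_j)$, with welfare $-1/2+\epsilon$. A price outside $\mathcal C_j$ has the same response and welfare as in the base instance. So every safe price outside $\mathcal C_j$ costs at least $\epsilon$ in instance $(j,+)$.

Second, call a price \emph{$j$-safe} if it is safe in both $(j,+)$ and $(j,-)$. For such a price, average \eqref{e:ridge} over the two points $-\gamma\pm\xi_j$. This gives $\|\gamma\|^2+\|\xi_j\|^2\ge1+\|\xi_j\|$, and so $\Delta^\circ(-\gamma)\ge\|\xi_j\|/4$. Therefore
\begin{equation}\label{e:info}
\|\xi_j(\gamma)\|^2\le4Ch\,\Delta^\circ(-\gamma)\,\mathbf 1\{\gamma\in\mathcal C_j\}\quad\text{for every $j$-safe }\gamma .
\end{equation}

\emph{The contradiction.}
Let
\begin{equation*}
B=\min\Big\{\frac{\sigma^2M}{32Ch},\ \frac{\epsilon T}4\Big\}=\Omega\big(T^{(k+1)/(k+3)}\big),
\end{equation*}
and suppose that a policy succeeds with probability at least $1-\delta$ on every instance. In a successful run on the base instance, at least half of the cells receive both regret at most $4B/M$ and at most $4T/M\le T/2$ rounds. Hence there is a fixed $j$ such that, with base probability at least $0.495$, the run succeeds and $\mathcal C_j$ is such a cell. Call this event $A$.

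Let $\tau$ be the first round whose price is not $j$-safe, or $T+1$ if there is none. On $A$, \eqref{e:info} gives
\begin{equation}\label{e:small}
\sum_{t<\tau}\|\xi_j(\gamma^t)\|^2\le16ChB/M\le\sigma^2/2 .
\end{equation}
Define three events, each of which includes the requirement that the sum in \eqref{e:small} is at most $\sigma^2/2$:
\begin{itemize}
\item $A_+$ and $A_-$: $\tau\le T$, and $\gamma^\tau$ is unsafe in $(j,+)$ and in $(j,-)$, respectively;
\item $A_0$: $\tau=T+1$, and at most $T/2$ prices lie in $\mathcal C_j$.
\end{itemize}
They cover $A$, so one of them has base probability at least $0.165$. Each $A_\pm$ is a failure in $(j,\pm)$. The event $A_0$ is a failure in $(j,+)$, where it has regret at least $\epsilon T/2>B$. By Lemma \ref{l:change}, the policy fails on one of these two instances with probability at least $0.165^2/2>1/100\ge\delta$. This contradiction shows that $\MR(E)\ge B$. \hfill$\square$

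\end{document}
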